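# Finer Quantization Reverses the Causal Direction Given by the Functional Chi-Square

Claude

*Autonomous unpublished manuscript*

## Abstract

FunChisq orients an interaction by comparing the functional chi-square of a contingency table with that of its transpose. We ask which doses, and which quantization of the measurements, make this orientation correct. For a monotone response curve with small log-concave noise, we compute the limits of both statistics as the number of levels grows. With uniform doses and $k$-means quantization, every nonlinear curve has exactly one critical noise level, measured in bin widths. Below it FunChisq finds the true direction, and above it FunChisq finds the opposite direction, even with unlimited data. We also classify the designs that work. At any positive noise level, among equal-width and distortion-minimizing quantizers, only uniform doses with equal-width bins orient every nonlinear curve correctly. Doses spread uniformly in the response reverse every nonlinear curve.

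## 1 Introduction

Zhang and Song (2013) introduced the functional chi-square statistic together with a principle of experimental design: causal direction becomes visible when perturbations carry a system through the nonlinear parts of its response. They supported the principle with examples. They also suggested doses at evenly spread effective concentrations, and they built their tables by applying optimal $k$-means to each variable.

The principle does not follow from their optimality theorem, which rewards tables in which the column is a function of the row. A monotone dose-response curve is a function in both directions. Any asymmetry in its table comes from the way the slope interacts with the doses, the bins and the noise. To our knowledge, the sign of this asymmetry has not been determined.

We determine it in the limit of many levels and small noise. Without noise the principle is true for uniform doses: every nonlinear curve is oriented correctly, and a linear curve gives a tie. With noise, the answer depends on the ratio of the noise to the bin width. Under $k$-means, increasing that ratio reverses the inferred direction exactly once, for every nonlinear curve. An analyst who keeps the experiment fixed and only adds levels can therefore turn a correct arrow into a wrong one.

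The proof has two main steps. An equidistribution argument reduces both statistics to averages of one explicit kernel. A total positivity property of that kernel then shows that the reversal is unique.

## 2 Methods

### 2.1 The functional chi-square on quantized data

A *design* is a continuous positive density $p$ on $[0,1]$ for the dose $X$. A *response curve* is a real-analytic function $f$ on $[0,1]$ with $f'>0$, $f(0)=0$ and $f(1)=1$. After rescaling and reflection, this covers Hill and logistic curves on any compact range of positive doses. The response is
$$Y=f(X)+\sigma Z,$$
where $Z$ is independent of $X$ and has a log-concave density $g$ with mean 0 and variance 1. Gaussian, Laplace and uniform noise are included. We write $q$ for the density of $f(X)$, so that $q(f(x))=p(x)/f'(x)$.

A variable $V$ is quantized to $k$ levels by assigning it to the nearest of $k$ centers. We index the choice of centers by $\beta\in[0,1/2)$.

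- For $\beta>0$, the centers minimize $E\min_j|V-c_j|^\gamma$, where $\gamma=1/\beta-1>1$. Any minimizer may be used. The case $\beta=1/3$ is $k$-means.
- For $\beta=0$, the centers are $(j-\frac12)/k$. This gives equal-width bins on $[0,1]$, with the two end bins extended to infinity.

We quantize $X$ to $r$ levels and $Y$ to $s$ levels with the same $\beta$, and let $\pi_{ij}$ be the cell probabilities. The population values of $\chi^2(f:X\to Y)/n$ and $\chi^2(f:Y\to X)/n$ are
$$\Phi_{XY}=s\Big(\sum_{i,j}\frac{\pi_{ij}^2}{\pi_{i\cdot}}-\sum_j\pi_{\cdot j}^2\Big),\qquad
\Phi_{YX}=r\Big(\sum_{i,j}\frac{\pi_{ij}^2}{\pi_{\cdot j}}-\sum_i\pi_{i\cdot}^2\Big).\tag{1}$$
Both tests use $(r-1)(s-1)$ degrees of freedom, so the true direction is preferred when $\Phi_{XY}>\Phi_{YX}$. We study the limit
$$r,s\to\infty,\qquad s/r\to\theta\in(0,\infty),\qquad \sigma\to0,\qquad s\sigma\to\tau\in[0,\infty].\tag{2}$$
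Thus $\tau$ is the noise level in units of the nominal bin width $1/s$. For $\beta=0$ we also require $s\sigma^2\to0$, which is automatic when $\tau<\infty$.

### 2.2 Properties

On $[0,1]$, put $\lambda_X=p^\beta/\int p^\beta$ and $\lambda_Y=q^\beta/\int q^\beta$, and define
$$a=\frac{f'}{\lambda_X},\qquad b=\frac1{\lambda_Y\circ f},\qquad \rho=\frac ab=\frac{(f')^{1-\beta}}{\int\lambda_X\,(f')^{1-\beta}}.\tag{3}$$
On the response axis, a row bin near dose $x$ has width about $a(x)/r$, and a column bin has width about $b(x)/s$. Inside expectations, $a$, $b$, $\rho$ and $f'$ are evaluated at $X$.

Let $T$ and $T'$ have the triangular density $\Lambda(x)=(1-|x|)_+$. Let $W$ be the difference of two independent copies of $Z$, and let $w$ be its density. With $T,T',W$ independent, define
$$\Psi(a,b,\tau)=\text{the density at }0\text{ of }\ \theta aT+bT'+\tau W.$$
The *directional margin* is
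$$D(\tau)=E\big[(b-a)\Psi(a,b,\tau)\big]\quad(\tau<\infty),\qquad D(\infty)=w(0)\,E(b-a).\tag{4}$$
The following properties hold for nonlinear curves, for every $\theta$ and every admissible noise law.

**Limit:** For finite $\tau$, $(\Phi_{XY}-\Phi_{YX})/s\to D(\tau)$. For $\tau=\infty$, $\sigma(\Phi_{XY}-\Phi_{YX})\to D(\infty)$. See Theorem 2 in Appendix B.

**Reversal:** For the uniform design and $\beta>0$, there is a unique $\tau^*(f)\in(0,\infty)$ such that $D>0$ on $[0,\tau^*)$ and $D<0$ on $(\tau^*,\infty]$. See Theorem 5 in Appendix D.

**Equal widths:** For $\beta=0$ and any design, $D(\tau)>0$ for all finite $\tau$ if and only if $Ef'(X)\le1$. See Proposition 8 in Appendix E.

**Uniform responses:** If the design makes $f(X)$ uniform, then $D(\tau)<0$ for every $\beta$ and every $\tau\in[0,\infty]$. See Proposition 9 in Appendix E.

**Classification:** At a given finite $\tau$, the margin is positive for every nonlinear curve if and only if the design is uniform and $\beta\tau=0$. See Theorem 10 in Appendix E.

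### 2.3 An example

The curve $f(x)=8x/(1+7x)$ is a Michaelis–Menten response observed up to seven times its half-saturation dose. Take $r=s$. Then $\Psi(a,b,0)=1/b-a/(3b^2)$ for $a\le b$, and $\Psi$ is symmetric in $a$ and $b$. The limits in Theorem 2 become elementary integrals, evaluated in Table 1.

**Table 1. Limiting values of $\Phi_{XY}/\Phi_{YX}$.** A value above 1 gives the true direction.

| Design | Quantizer | $\tau=0$ | $\tau=\infty$ |
|---|---|---|---|
| Uniform dose | $k$-means | 1.31 | 0.73 |
| Uniform dose | Equal width | 1.73 | 1 |
| Uniform response | $k$-means | 0.76 | 0.60 |
| Uniform response | Equal width | 0.58 | 0.33 |

For instance, the entry 0.73 is $\int(f')^{1/3}\int(f')^{2/3}=(6/7)^2$. In the second row, the ratio exceeds 1 at every finite $\tau$.

## 3 Results

### 3.1 Reversal under $k$-means

Equation (4) explains the reversal. Under the uniform design, flat parts of the curve have $a<b$ and favor the true direction. Steep parts have $a>b$ and favor the opposite one. Without noise, $\Psi$ gives enough extra weight to the flat parts for them to prevail. Noise evens out the weights. The unweighted average $E(b-a)$ is negative, because $k$-means puts narrower bins where responses are more frequent.

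The reversal also occurs when the bins are fitted to the sample. Fix a nonlinear curve and a sufficiently small $\sigma>0$. On large samples, FunChisq gives the true direction for a range of $k$ below $\tau^*/\sigma$. It gives the wrong direction for all $k$ beyond approximately that value (Corollary 6).

For Gaussian noise, square tables and nearly linear curves, the threshold does not depend on the shape of the curve. It tends to a constant $\tau_0\approx0.42$ (Proposition 7). In this regime the arrow reverses when bins become narrower than about 2.4 noise standard deviations.

### 3.2 Choice of doses

No fixed design repairs $k$-means for all curves. At any positive noise level, however small relative to the bins, every design has a curve that is oriented backward. Equal-width bins remove the reversal for uniform doses, and any nonuniform design again fails on some curve.

Spacing doses evenly in the response is unfavorable under all the quantizers considered. This design has $p=f'$, so it concentrates observations on the steep parts of the curve. It reverses every nonlinear curve, with or without noise.

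## 4 Discussion

### 4.1 Related work on causal direction

Up to the factor $s$, $\Phi_{XY}$ is the numerator of the association measure tau of Goodman and Kruskal (1954); see also Light and Margolin (1971). Later work on FunChisq developed exact tests (Zhong and Song, 2019; Nguyen et al., 2020) and an adapted statistic for tables of different shapes (Kumar and Song, 2022). These methods start from a discrete table, whereas our question concerns how the table is produced.

The closest ideas come from information-geometric causal inference (Daniušis et al., 2010; Janzing et al., 2012). That work showed that an invertible noise-free mechanism can be oriented when its log-slope is uncorrelated with the density of the cause. Our positive result at $\tau=0$ is an instance of the same phenomenon for a different statistic.

Blöbaum et al. (2019) proved a small-noise inequality between regression errors. For additive noise their hypothesis is $Ef'(X)=1$. Proposition 8 shows that its one-sided form is necessary and sufficient for equal-width FunChisq to succeed at all finite $\tau$. Daniušis (2026) gives small-bandwidth conditions for a graph-based score. These guarantees concern unquantized variables. The reversal found here arises from the competition between noise and bin width.

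Conditional entropy does not share the reversal. With uniform doses and $r=s$, the row marginal is uniform. The quantized variables therefore satisfy $H(Y|X)-H(X|Y)=H(Y)-H(X)\le0$ at every noise level.

Three of our tools are classical. The bin density $p^\beta$ comes from high-resolution quantization (Panter and Dite, 1951; Graf and Luschgy, 2000), and Lemma 1 proves the version we need. Asymptotic independence of rounding errors under a rational independence condition is known for uniform quantizers (Jiménez et al., 2007). The composition formula in Appendix C is from the theory of total positivity (Karlin, 1968).

### 4.2 Implications for experimental design

The results support the use of nonlinear working zones, provided that doses are uniform and bins have equal width on the scales being analyzed. They caution against extending the sequence EC1, EC25, EC50, EC75, EC99 to a dense grid of effective concentrations, since the limit is the uniform-response design. They make no claim about an experiment with only those five doses.

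### 4.3 Future work

Our results are asymptotic in the number of levels, which is treated as given. They do not locate the reversal for the at most nine levels used by Zhang and Song, or for a number of levels selected from the data. Rates of convergence and non-monotone curves remain to be studied.

## References

Blöbaum, P., Janzing, D., Washio, T., Shimizu, S., and Schölkopf, B. (2019). Analysis of cause-effect inference by comparing regression errors. *PeerJ Computer Science*, 5:e169.

Daniušis, P. (2026). Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892.

Daniušis, P., Janzing, D., Mooij, J., et al. (2010). Inferring deterministic causal relations. In *Proceedings of UAI*.

Goodman, L. A. and Kruskal, W. H. (1954). Measures of association for cross classifications. *J. Amer. Statist. Assoc.*, 49:732–764.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

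Janzing, D., Mooij, J., Zhang, K., et al. (2012). Information-geometric approach to inferring causal directions. *Artificial Intelligence*, 182–183:1–31.

Jiménez, D., Wang, L., and Wang, Y. (2007). White noise hypothesis for uniform quantization errors. *SIAM J. Math. Anal.*, 38:2042–2056.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kumar, S. and Song, M. (2022). Overcoming biases in causal inference of molecular interactions. *Bioinformatics*, 38:2818–2825.

Light, R. J. and Margolin, B. H. (1971). An analysis of variance for categorical data. *J. Amer. Statist. Assoc.*, 66:534–544.

Nguyen, H. H., Zhong, H., and Song, M. (2020). Optimality, accuracy, and efficiency of an exact functional test. In *Proceedings of IJCAI*, 2683–2689.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE*, 39:44–48.

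Pollard, D. (1981). Strong consistency of $k$-means clustering. *Ann. Statist.*, 9:135–140.

Zhang, Y. and Song, M. (2013). Deciphering interactions in causal networks without parametric assumptions. arXiv:1311.2707.

Zhong, H. and Song, M. (2019). A fast exact functional test for directional association and cancer biology applications. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 16:818–826.

## Appendix A. The bins at high resolution

Below, $c$ and $C$ are positive constants that do not depend on the numbers of levels or on $\sigma$. We use the standard facts that log-concavity is preserved by convolution and that $g(z)\le Ce^{-c|z|}$.

**Lemma 1.** *Let $V$ be independent of $Z$, with a continuous positive density $h$ on $[0,1]$. Let $V_k=V+\sigma_kZ$, where $\sigma_k\to0$, and assume $k\sigma_k^2\to0$ if $\beta=0$. Quantize $V_k$ to $k$ levels. Let $e_k(y)$ be the distance from $y$ to the nearest center, and $J_k(y)$ the bin containing $y$. Put $\mu_k(y)=1/(k|J_k(y)|)$, which is zero on unbounded bins. Then:*

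*(a) the variables $ke_k(V_k)$ are uniformly integrable;*

*(b) $\mu_k\to\lambda$ in $L^1(\mathbb R)$, where $\lambda=h^\beta/\int h^\beta$ on $[0,1]$ and $\lambda=0$ elsewhere;*

*(c) if $\sigma_k=0$, every bin has probability at most $C/k$.*

*Proof.* For $\beta=0$, parts (b) and (c) are immediate. Part (a) holds because $ke_k(V_k)\le\frac12+k\operatorname{dist}(V_k,[0,1])$, and the last term has mean at most $Ck\sigma_k^2\to0$.

Let $\beta>0$. Put $M=(\int h^\beta)^{\gamma+1}$, so that $h=M\lambda^{\gamma+1}$, and put $c_\gamma=2^{-\gamma}/(\gamma+1)$. The density $h_k$ of $V_k$ is bounded by $\max h$ and converges to $h$ locally uniformly on $(0,1)$.

We first bound the optimal distortion from above. Fix a small $\epsilon>0$ and let $m=\lfloor\epsilon k\rfloor$. Divide $[0,1]$ into $k-2m$ intervals of equal $\lambda$-mass, and put a center at each midpoint. Put the other centers at $-\sigma_kj/(m-j)$ and $1+\sigma_kj/(m-j)$ for $0\le j<m$.

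A point at distance $\sigma_kz>0$ from $[0,1]$ is within $\sigma_k(1+z)^2/m$ of a center, and for $V_k$ we have $z\le|Z|$. The exterior of $[0,1]$ thus contributes $o(k^{-\gamma})$ to the distortion. The interior contributes at most $(1+o(1))(k-2m)^{-\gamma}c_\gamma\int h\lambda^{-\gamma}$. Letting $\epsilon\to0$ shows that the optimal centers satisfy
$$\limsup_k E\big(ke_k(V_k)\big)^\gamma\le c_\gamma M.\tag{5}$$
Since $\gamma>1$, this proves (a). It also forces $\sup_{[0,1]}e_k\to0$.

Choose $\delta_k\to0$ so slowly that $h_k/h\to1$ uniformly on $L_k=[\delta_k,1-\delta_k]$. On $L_k$, set $u_k(y)=k\lambda(y)|J_k(y)\cap L_k|$. The integral of $|y-y_0|^\gamma$ over an interval of length $\ell$ is at least $c_\gamma\ell^{\gamma+1}$, for any $y_0$. Since $h$ is uniformly continuous and the intervals $J_k(y)\cap L_k$ shrink uniformly,
$$E\big(ke_k(V_k)\big)^\gamma\ge(1-o(1))\,c_\gamma M\int_{L_k}\lambda u_k^\gamma.$$
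There are at most $k$ bins, so $\int_{L_k}\lambda/u_k\le1$. Together with (5), these bounds give
$$\int_{L_k}\lambda\,\big(u_k^\gamma+\gamma/u_k-\gamma-1\big)\le o(1).$$
The bracket is a nonnegative convex function of $u_k$ that vanishes only at 1. Hence $u_k\to1$ in measure. Only two bins are cut by the ends of $L_k$, so $\mu_k\to\lambda$ in measure on $[0,1]$. As $\int\mu_k\le1$, we have $\int|\mu_k-\lambda|\le2\int(\lambda-\mu_k)_+\to0$. This proves (b).

For (c), the optimal centers lie in $[0,1]$, so some three consecutive centers span at most $2/(k-2)$. Deleting the middle one raises the distortion by at most $Ck^{-\gamma-1}$. Let $d=\max_{[0,1]}e_k$, attained at $y_0$. Inserting a center at $y_0$ then lowers the distortion by at least $cd^{\gamma+1}$, as is seen from the points within $d/4$ of $y_0$. Optimality gives $d\le C/k$, which proves (c). ∎

## Appendix B. The limit of the functional chi-square

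**Theorem 2.** *Let $f$ be nonlinear. In the limit (2),*
$$\frac{\Phi_{XY}}s\to E\big[b\,\Psi(a,b,\tau)\big],\qquad \frac{\Phi_{YX}}s\to E\big[a\,\Psi(a,b,\tau)\big]\qquad\text{if }\tau<\infty,$$
$$\sigma\Phi_{XY}\to w(0)\,Eb,\qquad \sigma\Phi_{YX}\to w(0)\,Ea\qquad\text{if }\tau=\infty.$$
*If $f$ is linear, the difference of the two normalized statistics tends to zero.*

*Proof.* Let $I$ and $J$ be the bins containing $X$ and $Y$. Equation (1) becomes
$$\Phi_{XY}=s\,E\Big[\frac{\pi_{IJ}}{\pi_{I\cdot}}-\pi_{\cdot J}\Big],\qquad
\Phi_{YX}=r\,E\Big[\frac{\pi_{IJ}}{\pi_{\cdot J}}-\pi_{I\cdot}\Big].\tag{6}$$
Write $\mu_X$ and $\mu_Y$ for the functions in Lemma 1. The density $q_\sigma$ of $Y$ is bounded by $\max q$ and converges to $q$ locally uniformly on $(0,1)$. Lemma 1(b) therefore gives, in probability,
$$r|I|f'(X)\to a,\quad s|J|\to b,\quad r\pi_{I\cdot}\to q(f(X))\,a,\quad s\pi_{\cdot J}\to q(f(X))\,b.\tag{7}$$
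In particular,
$$\frac{r\,\pi_{IJ}/\pi_{\cdot J}}{s\,\pi_{IJ}/\pi_{I\cdot}}\to\rho.\tag{8}$$

*Finite $\tau$.* All terms inside the expectations in (6) lie in $[0,1]$, and $\pi_{I\cdot},\pi_{\cdot J}\to0$ in probability. If $f$ is linear, then $\rho=1$, and (8) proves the assertion. Assume that $f$ is nonlinear.

Let $N_X(x)=r\int_{-\infty}^x\mu_X$ and $N_Y(y)=s\int_{-\infty}^y\mu_Y$. Let $\xi$ and $\zeta$ be the fractional parts of $N_X(X)$ and $N_Y(Y)$. On bounded bins, these are the relative positions of $X$ in $I$ and of $Y$ in $J$. We claim that
$$(X,Z,\xi,\zeta)\to(X,Z,U_1,U_2)\quad\text{in distribution},\tag{9}$$
where $U_1,U_2$ are uniform on $[0,1]$ and all four limiting variables are independent.

Fix $z\in\mathbb R$ and integers $(m,l)\ne(0,0)$, and define
$$F_s(x)=\exp\big\{2\pi i\,[mN_X(x)+lN_Y(f(x)+\sigma z)]\big\}.$$
When $x$ is replaced by $x+t/s$, the square bracket changes by
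$$\int_0^t\Big[\frac{mr}{s}\,\mu_X(x+v/s)+l\,\mu_Y\big(f(x+v/s)+\sigma z\big)f'(x+v/s)\Big]dv.$$
By Lemma 1(b) and continuity of translation in $L^1$, this converges locally in $L^1(0,1)$ to $t\omega(x)$, where
$$\omega=\frac{f'}{\theta a}\,(m+l\theta\rho).$$

Let $F$ be a weak subsequential limit of $F_s$ in $L^2(0,1)$. The translates $F_s(\cdot+t/s)$ have the same limit on compact subintervals. Hence $F=e^{2\pi it\omega}F$ almost everywhere, for all rational $t$. By (3), $\rho$ is analytic and nonconstant, so $\omega\ne0$ almost everywhere. It follows that $F=0$.

Thus $F_s\to0$ weakly for every $z$. Dominated convergence in $z$ gives
$$E\big[\varphi(X,Z)e^{2\pi i(m\xi+l\zeta)}\big]\to0$$
for every bounded continuous $\varphi$. This is Weyl's criterion for (9).

Now $\pi_{IJ}/\pi_{I\cdot}$ is the probability that a new observation from row $I$ falls in column $J$. Since $p$ is continuous and positive, the position of the new dose within $I$ is asymptotically uniform. By (7),
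$$\frac{\pi_{IJ}}{\pi_{I\cdot}}-G(X,Z,\xi,\zeta)\to0\quad\text{in probability},$$
where
$$G(x,z,\xi,\zeta)=P\big\{0\le\theta a(x)(U-\xi)+\tau(Z'-z)+b(x)\zeta\le b(x)\big\}.$$
Here $U$ is uniform on $[0,1]$ and $Z'$ is an independent copy of $Z$. The errors in (7) have vanishing effect because $\theta a(x)U$ has a uniformly bounded density. For the same reason, $G$ is continuous.

Averaging over $Z,U_1,U_2$ gives
$$E\,G(x,Z,U_1,U_2)=E\,\Lambda\Big(\frac{\theta a(x)T+\tau W}{b(x)}\Big)=b(x)\,\Psi(a(x),b(x),\tau).$$
Both limits now follow from (6), (8) and (9).

*Infinite $\tau$.* The variable $A=s\sigma\pi_{IJ}/\pi_{I\cdot}$ is $s|J|$ times a weighted average of $g((y-f(x))/\sigma)$ over $I\times J$. Both $|I|/\sigma$ and $|J|/\sigma$ tend to zero in probability, and $g$ is continuous at $Z$ almost surely. Hence $A\to b\,g(Z)$ in probability. By (8), $B=r\sigma\pi_{IJ}/\pi_{\cdot J}\to a\,g(Z)$. Since $Eg(Z)=w(0)$, it remains to prove uniform integrability and to remove the marginal terms in (6).

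A variable with density at most $H$ has mean distance at least $1/(4H)$ from any point. Conditionally on cell $(i,j)$, the density of $Y$ is at most $(\sup g)\pi_{i\cdot}/(\sigma\pi_{ij})$. Therefore
$$A\le C\,E[\,s\,e_s(Y)\mid I,J\,],$$
and $A$ is uniformly integrable by Lemma 1(a). The same argument gives $s\pi_{\cdot J}\le C\,E[s\,e_s(Y)\mid J]$. With Lemma 1(c), this shows that $\sigma sE\pi_{\cdot J}$ and $\sigma rE\pi_{I\cdot}$ are $O(\sigma)$.

For $B$, let $u_i$ be the density of $Y$ restricted to row $i$, so that $\sum_iu_i=q_\sigma$. Put $R=r\sigma u_I(Y)/q_\sigma(Y)$. The Cauchy–Schwarz inequality on each column bin gives $B\le E[R\mid I,J]$. By Lemma 1(c),
$$r\sigma u_i(y)\le C\exp\{-c\operatorname{dist}(y,[0,1])/\sigma\}.$$
Since $Z$ takes both signs, $q_\sigma\ge c$ on $[0,1]$ for small $\sigma$. Thus $R\le C$ when $Y\in[0,1]$. Outside this interval,
$$E[R;\,Y\notin[0,1]]\le r\sigma\int_{\mathbb R\setminus[0,1]}\max_iu_i(y)\,dy=O(\sigma).$$
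So $R$, and hence $B$, is uniformly integrable. This argument also applies to linear $f$, for which $a=b$. ∎

## Appendix C. Monotonicity of the kernel

**Lemma 3.** *Let $h$ be the density of the difference of two independent copies of a variable with a log-concave density. Then $h$ is even and continuous, and it is strictly decreasing on $\{x\ge0:h(x)>0\}$. For $t>1$, the ratio $h(tx)/h(x)$ is nonincreasing on this set and strictly decreasing near zero.*

*Proof.* The function $h$ is the autocorrelation of a square-integrable density. It is therefore even and continuous, and by Cauchy–Schwarz it has a strict maximum at zero. It is also log-concave. Write $h=e^{-v}$. The right derivative $v'$ is positive and nondecreasing for $x>0$, wherever $v$ is finite. The function $v(tx)-v(x)$ then has right derivative $tv'(tx)-v'(x)>0$. ∎

The lemma applies to $W$, to $bT'+\tau W$, to $\theta aT+\tau W$ and to $\theta aT+bT'$.

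**Proposition 4.** *For $a,b>0$ and $0\le\tau<\infty$, the kernel $\Psi$ is positive, continuous and homogeneous of degree $-1$. Moreover:*

*(a) $\tau\Psi(a,b,\tau)\to w(0)$ as $(a+b)/\tau\to0$;*

*(b) $\Psi$ is strictly decreasing in $a$ and in $b$, while $a\Psi$ is strictly increasing in $a$;*

*(c) if $a_1<a_2$ and $b_1<b_2$, then $\Psi(a_2,b_2,\tau)/\Psi(a_1,b_1,\tau)$ is strictly increasing in $\tau$.*

*Proof.* We absorb $\theta$ into $a$. Positivity, continuity and homogeneity follow from
$$a\Psi(a,b,\tau)=E\,\Lambda\big((bT'+\tau W)/a\big).$$
This identity also shows that $a\Psi$ is strictly increasing in $a$. If $h$ is the density of $bT'+\tau W$, then $\Psi=Eh(aT)$, which is strictly decreasing in $a$ by Lemma 3. Symmetry gives the same for $b$. Part (a) follows from $\tau\Psi=E\,w((aT+bT')/\tau)$.

For (c), let $h_{a,b}$ be the density of $aT+bT'$. We first prove that
$$h_{a_1,b}(x)\,h_{a_2,b}(y)\ge h_{a_1,b}(y)\,h_{a_2,b}(x)\qquad(0\le x<y,\ a_1<a_2).\tag{10}$$
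By scaling, take $b=1$. Then
$$h_{a,1}(x)=a^{-2}\int_0^aQ(x,t)\,dt,\qquad Q(x,t)=\int_{x-t}^{x+t}\Lambda.$$
Where $Q>0$, consider the continuous function
$$-\partial_x\log Q(x,t)=\frac{\Lambda(x-t)-\Lambda(x+t)}{Q(x,t)}.$$
It is nonincreasing in $t$, as three cases show.

- If $t\le x$ and $x+t\le1$, it equals $1/(1-x)$.
- If $t\le x$ and $x+t\ge1$, it equals $2/(1-x+t)$.
- If $t\ge x$, its numerator $\min\{2x,(1+x-t)_+\}$ is nonincreasing and its denominator is nondecreasing.

Integration in $x$ gives $Q(x,t)Q(y,u)\ge Q(y,t)Q(x,u)$ for $x<y$ and $t<u$. (The inequality is trivial if $Q(y,t)=0$; otherwise $Q$ is positive on the whole rectangle.) Integrating over $0<t<a_1<u<a_2$ proves (10). By symmetry, the analogous inequality holds in $b$.

Let $h_1,h_2$ be two densities of the form $h_{a,b}$, and let $\Psi_1,\Psi_2$ be the corresponding kernels. For $0<\tau_1<\tau_2$, put $w_j(x)=w(x/\tau_j)/\tau_j$, so that $\Psi_i(\tau_j)=2\int_0^\infty h_iw_j$. Expanding the products gives the composition formula
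$$\begin{aligned}
&\Psi_1(\tau_1)\Psi_2(\tau_2)-\Psi_1(\tau_2)\Psi_2(\tau_1)\\
&\quad=4\iint_{0<x<y}\big[h_1(x)h_2(y)-h_1(y)h_2(x)\big]\big[w_1(x)w_2(y)-w_1(y)w_2(x)\big]\,dx\,dy.
\end{aligned}$$
By Lemma 3, the second bracket is nonnegative, and it is positive near the origin. If $h_2$ is obtained from $h_1$ by increasing one parameter, the first bracket is nonnegative by (10). Then $\Psi_2/\Psi_1$ is nondecreasing. If both parameters are multiplied by some $t>1$, Lemma 3 makes the first bracket nonnegative and positive near the origin. Then $\Psi_2/\Psi_1$ is strictly increasing.

We can pass from $(a_1,b_1)$ to $(a_2,b_2)$ by one such multiplication, followed by an increase in each parameter. This proves (c) for $\tau>0$, and continuity includes $\tau=0$. ∎

## Appendix D. Reversal of the inferred direction

**Theorem 5.** *Let the design be uniform, let $0<\beta<1/2$, and let $f$ be nonlinear. There is a unique $\tau^*\in(0,\infty)$ such that $D>0$ on $[0,\tau^*)$ and $D<0$ on $(\tau^*,\infty]$.*

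*Proof.* Here $a=f'$, $Ea=1$ and $E\rho=1$. Put $a_*=(Ea^{1-\beta})^{1/(1-\beta)}$. By (3),
$$b=a^\beta a_*^{1-\beta}.\tag{11}$$
Homogeneity and Proposition 4(b) give
$$D(0)=E\big[(1-\rho)\{\Psi(\rho,1,0)-\Psi(1,1,0)\}\big]>0,$$
because $\rho$ is not constant. Proposition 4(a) and Jensen's inequality give
$$\lim_{\tau\to\infty}\tau D(\tau)=D(\infty)=w(0)\big(Ea^\beta\,Ea^{1-\beta}-1\big)<0.$$

To see that the sign changes only once, write
$$\frac{D(\tau)}{\Psi(a_*,a_*,\tau)}=E\Big[(b-a)\,\frac{\Psi(a,b,\tau)}{\Psi(a_*,a_*,\tau)}\Big].$$
By (11), wherever $a\ne b$, either $a<b<a_*$ or $a>b>a_*$. In the first case $b-a$ is positive, and the ratio of kernels is strictly decreasing by Proposition 4(c). In the second case $b-a$ is negative, and the ratio is strictly increasing. The left side is therefore continuous and strictly decreasing in $\tau$. ∎

**Corollary 6.** *In the setting of Theorem 5, take $\theta=1$ and $0<\epsilon<\tau^*$. There are $k_0$ and $\sigma_0>0$ with the following property for all $k\ge k_0$ and $\sigma\le\sigma_0$. Draw $n$ independent observations, and quantize each variable with its $k$ empirically optimal centers. Almost surely, for all large $n$, FunChisq prefers $X\to Y$ if $k\sigma\le\tau^*-\epsilon$, and prefers $Y\to X$ if $k\sigma\ge\tau^*+\epsilon$.*

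*Proof.* For suitable $k_0$ and $\sigma_0$, the difference $\Phi_{XY}-\Phi_{YX}$ has the asserted strict sign for every choice of population-optimal centers. Otherwise there would be counterexamples with $k\to\infty$, $\sigma\to0$ and, along a subsequence, $k\sigma\to\tau\in[0,\infty]$. This would contradict Theorems 2 and 5.

Now fix $k$ and $\sigma$. We use the consistency theorem for optimal quantizers. For a law with infinite support and finite $\gamma$th moment, the empirically optimal sets of $k$ centers are almost surely bounded for large $n$, and all their limit points are population-optimal (Graf and Luschgy, 2000, Section 4; Pollard, 1981, for a unique optimum).

Empirical probabilities converge uniformly over rectangles, both marginals are continuous, and optimal bins have positive probability. Hence every limit point of the bounded sequence
$$[\chi^2(f:X\to Y)-\chi^2(f:Y\to X)]/n$$
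is a value of $\Phi_{XY}-\Phi_{YX}$ for population-optimal centers. All these values have the asserted strict sign. ∎

**Proposition 7.** *Take the uniform design, Gaussian noise, $\theta=1$ and $\beta=1/3$. As $\sup|f'-1|\to0$ through nonlinear curves, $\tau^*(f)$ tends to the unique positive root $\tau_0$ of*
$$\int_{-2}^2(\Lambda*\Lambda)(x)\,(x^2-\tau^2)\,e^{-x^2/(4\tau^2)}\,dx=0.\tag{12}$$

*Proof.* Fix $\tau>0$. We have $a=a_*\rho^{3/2}$ and $b=a_*\rho^{1/2}$. Regard $b\Psi(a,b,\tau)$ as a smooth function $\kappa(\rho)$. Since $E\rho=1$,
$$D(\tau)=E\big[(1-\rho)(\kappa(\rho)-\kappa(1))\big].$$
In the stated limit, $a_*\to1$ and $\rho\to1$ uniformly. Therefore
$$\frac{D(\tau)}{\operatorname{Var}\rho}\to-\tfrac12\Psi-\tfrac32\Psi_a-\tfrac12\Psi_b=\tfrac12\Psi+\tau\Psi_\tau,$$
where subscripts denote partial derivatives and everything is evaluated at $(1,1,\tau)$. The equality uses $\Psi_a=\Psi_b$ and Euler's identity $\Psi_a+\Psi_b+\tau\Psi_\tau=-\Psi$.

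Since $W$ is Gaussian with variance 2, differentiation shows that this limit is $\frac12\Psi\cdot(m(\tau)-1)$. Here $m(\tau)$ is the second moment of the density proportional to $(\Lambda*\Lambda)(\tau v)e^{-v^2/4}$. By Lemma 3, increasing $\tau$ reweights this density by a nonconstant, nonincreasing function of $|v|$. So $m$ decreases strictly, from 2 to 0. The equation $m(\tau)=1$ is (12).

For each fixed $\tau\ne\tau_0$, the sign of $D(\tau)$ is thus eventually that of $\tau_0-\tau$. Theorem 5 then gives $\tau^*(f)\to\tau_0$. ∎

Numerical quadrature of (12) gives $\tau_0\approx0.42$.

## Appendix E. Designs that identify the direction

**Proposition 8.** *Let $\beta=0$ and let $f$ be nonlinear. Then $D(\tau)>0$ for all finite $\tau$ if and only if $Ef'(X)\le1$.*

*Proof.* Here $a=f'$ and $b=1$, so
$$D(\tau)=E\big[(1-a)\{\Psi(a,1,\tau)-\Psi(1,1,\tau)\}\big]+(1-Ea)\,\Psi(1,1,\tau).$$
The first term is positive by Proposition 4(b), which proves sufficiency. If $Ea>1$, then $\tau D(\tau)\to w(0)(1-Ea)<0$ as $\tau\to\infty$. ∎

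**Proposition 9.** *If $f$ is nonlinear and $p=f'$, then $D(\tau)<0$ for all $\beta\in[0,1/2)$ and all $\tau\in[0,\infty]$.*

*Proof.* Here $q=1$, $b=1$ and $E(1/a)=\int\lambda_X=1$. The function $a=\rho$ is not constant. For finite $\tau$, Proposition 4(b) gives
$$D(\tau)=E\big[(1/a-1)\{a\Psi(a,1,\tau)-\Psi(1,1,\tau)\}\big]<0.$$
Jensen's inequality gives $Ea>1$, so $D(\infty)<0$ as well. ∎

**Theorem 10.** *Fix a design $p$, an index $\beta\in[0,1/2)$ and a finite $\tau\ge0$. If $p$ is uniform and $\beta\tau=0$, then $D(\tau)>0$ for every nonlinear response curve. In all other cases, $D(\tau)<0$ for some nonlinear response curve.*

*Proof.* The first assertion follows from Theorem 5 and Proposition 8.

For the second, note that (3) and (4) define $D$ for any measurable slope $f'$ that has integral 1 and is bounded above and away from zero. Such a slope is an almost-everywhere limit of polynomial slopes with integral 1 and common positive upper and lower bounds. By bounded convergence, the margins converge too. It is therefore enough to find a measurable slope with $D(\tau)<0$. A curve with negative margin is necessarily nonlinear.

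*Nonuniform designs.* Define
$$H=p\,\lambda_X^{-2}\,\Psi(1/\lambda_X,1/\lambda_X,\tau).$$
The factor $p\lambda_X^{-2}$ is proportional to $p^{1-2\beta}$. The last factor is nondecreasing in $p(x)$ by Proposition 4(b). Thus $H(x)$ is a strictly increasing function of $p(x)$, so it is not constant.

Put $\varphi=H-\int H\lambda_X$, and choose $f'$ proportional to $(1+\epsilon\varphi)^{1/(1-\beta)}$. Then $\rho=1+\epsilon\varphi$ by (3), and $a,b\to1/\lambda_X$ uniformly as $\epsilon\downarrow0$. Since $b-a=-\epsilon\varphi b$,
$$\frac{D(\tau)}\epsilon\to-\int\varphi H\lambda_X=-\int\varphi^2\lambda_X<0.$$

*The uniform design with $\beta>0$ and $\tau>0$.* Let $L$ be large. Choose a step function $\rho$ that equals $L$ on an interval of length $L^{-1-\beta}$ and takes the values $1/2$ and $3/2$ elsewhere, with $E\rho=1$. As $L\to\infty$, the last two values each have probability tending to $1/2$. Put
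$$f'=a_*\rho^{1/(1-\beta)},\qquad a_*=\big(E\rho^{1/(1-\beta)}\big)^{-1}\le L^{-\beta^2/(1-\beta)}\to0.$$
This slope reproduces $\rho$ in (3), and it gives $b=a_*\rho^{\beta/(1-\beta)}$.

The interval on which $\rho=L$ contributes negatively to (4). On the other two pieces, $a,b\to0$, so $\Psi(a,b,\tau)\to w(0)/\tau$ by Proposition 4(a). Hence
$$\limsup_{L\to\infty}\frac{D(\tau)}{a_*}\le\frac{w(0)}{4\tau}\Big[(1/2)^{\beta/(1-\beta)}-(3/2)^{\beta/(1-\beta)}\Big]<0.$$
So $D(\tau)<0$ for all large $L$. ∎
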